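# Approximation Schemes for Appointment Scheduling with Costly Congestion-Induced Speedup

Claude

*Autonomous unpublished manuscript*

We study appointment scheduling for a fixed sequence of customers when the server shortens the service of customers who have waited. The objective is the expected cost of waiting, speedup and overtime over a finite set of arbitrarily correlated scenarios. The problem is known to be a linear program when speedup is free, the response is linear up to a cap, and the response rate is at most one. We remove the first two conditions and raise the limit in the third to two, at the price of an arbitrarily small error.

For response rates up to one and waiting costs bounded away from zero, we give a polynomial-time approximation scheme that allows arbitrary speedup costs and nonconcave responses. Its guarantee is multiplicative when the session is no longer than the expected nominal workload. Otherwise it also loses an arbitrarily small fraction of the excess session length. For rates up to two and bounded cost rates, the scheme extends with a further additive error per customer. Under standard complexity assumptions, exact optimization is intractable for every positive speedup cost, the loss for long sessions is unavoidable, and the extension fails at every rate above two.

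*Subject classifications:* appointment scheduling; server behavior; approximation algorithms.

## 1. Introduction

An appointment schedule balances the time of customers against the time of a server. When the server works faster after falling behind, the schedule also determines how much service each customer receives. Shortened service saves overtime, but in settings such as outpatient care it can lower quality. A planner therefore needs to put a price on speedup.

Zhang et al. (2019) introduced an optimization model for this problem. Their main tractability result, Theorem 4, reduces the model to a stochastic linear program under three conditions. Speedup must have no cost, the reduction in service time must be linear in the waiting time up to a cap, and the *response rate* $\Gamma$ must be at most one. Here $\Gamma$ is the largest reduction in service time per unit of waiting. Outside these conditions they use integer programming, which may take exponential time, or stochastic approximation, which may stop at a local optimum. This leaves two questions:

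- Can a schedule with a global guarantee be computed in polynomial time when speedup is costly and the response has a general shape?
- How strongly can the server respond before such a guarantee becomes impossible?

Table 1 summarizes our guarantees. In it, $n$ is the number of customers, $d$ is the session length, and $\Delta$ is the amount, if any, by which $d$ exceeds the expected nominal workload. The quantity $R$ is at most the largest possible speedup of one customer. Running times are polynomial for fixed $\epsilon$ and $\kappa$. The experiments of Zhang et al. set $d$ equal to the expected nominal workload, so $\Delta=0$ there.

**Table 1. Polynomial-time guarantees for finite scenario sets.**

| Result | Response | Waiting costs | Speedup costs | Cost achieved |
|---|---|---|---|---|
| Zhang et al., Theorem 4 | capped linear, $\Gamma\le1$ | any | zero | OPT |
| Theorem 1(a), ordered appointments | general, $\Gamma\le1$ | any | any | $(1+\epsilon)\mathrm{OPT}+\epsilon d$ |
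| Theorem 1(b) | general, $\Gamma\le1$ | $\ge1/\kappa$ | any | $(1+\epsilon)\mathrm{OPT}+\epsilon\Delta$ |
| Theorem 2 | general, $\Gamma\le2$ | in $[1/\kappa,\kappa]$ | $\le\kappa$ | $(1+\epsilon)\mathrm{OPT}+\epsilon\Delta+\epsilon nR$ |

Section 2 discusses earlier work, and Section 3 states the model. Section 4 develops the approximation schemes, Section 5 gives the hardness results, and Section 6 concludes. Proofs are collected in the Appendix.

## 2. Literature Review

For exogenous service times, Denton and Gupta (2003) formulated appointment scheduling as a stochastic linear program. Begen and Queyranne (2011) obtained a polynomial algorithm from discrete convexity under conditions on the cost rates. Ge et al. (2014) extended that result to piecewise linear costs.

Work on endogenous uncertainty has concentrated on customer behavior. Kong et al. (2020) gave a distributionally robust model for time-dependent no-shows, and Homem-de-Mello et al. (2022) developed a stochastic gradient method for a related nonconvex problem. Khalilpourazari and Hashemi Doulabi (2026) proposed an integer program for time-dependent no-shows and unpunctuality. Queues whose service times depend on waiting times were analyzed by Whitt (1990) and Boxma et al. (2021), with the arrival process taken as given. For the congestion model, the linear program of Zhang et al. (2019) is the strongest polynomial-time result that we know.

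Our proofs borrow several ideas. Stretching a schedule to create room for rounding is standard in approximation schemes (Afrati et al. 1999). Recording older events more coarsely is the principle of exponential histograms (Datar et al. 2002), and pruned dyadic trees appear in the quantile summaries of Shrivastava et al. (2004). Our bound on inserted slack adapts the counting argument of Misra and Gries (1982). The proof of Theorem 4 uses the fact that expanding maps prevent concentration, in the spirit of Lasota and Yorke (1973).

This article differs from the scheduling literature above in two respects:

- Its guarantees are global and polynomial-time, although the objective is nonconvex.
- It locates a threshold for approximation at response rate two, beyond the rate one at which monotonicity is lost.

## 3. Scheduling Model for General Congestion Behavior

### 3.1. Optimization Model

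There are $n\ge2$ customers and finitely many scenarios $\omega$ with given probabilities. The data are:

$\xi_i(\omega)\ge0$: nominal service time of customer $i$, with mean $\mu_i$,

$\delta_i(\omega,w)$: reduction in that service time after a wait of $w$,

$\alpha_i,\beta_i\ge0$: unit costs of waiting and speedup, with $\alpha_1=\beta_1=0$,

$d\ge0$: session length, beyond which overtime has unit cost one.

We usually suppress $\omega$. Conditions on cost rates refer to $i\ge2$.

ASSUMPTION 1. *Each $\delta_i(\omega,\cdot)$ is nondecreasing and $\Gamma$-Lipschitz, vanishes at zero, and is at most $\xi_i(\omega)$.*

This assumption holds throughout. The *capped linear* response of Zhang et al. is the special case $\delta_i(w)=\min\{\gamma_i(\omega)w,\theta_i\xi_i(\omega)\}$. For statements about running time, all data are rational and the responses are piecewise linear with any number of pieces. They need not be concave. We write $\mathrm{poly}$ for a fixed polynomial in the input length.

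Appointment times $a$ determine waiting times $w_i$, completion times $c_i$ and overtime $l$ through $w_1=0$ and

$$
w_i=(c_{i-1}-a_i)^+\ \ (i\ge2),\qquad c_i=a_i+w_i+\xi_i-\delta_i(w_i),\qquad l=(c_n-d)^+. \tag{1}
$$

With $h_i(w)=\alpha_iw+\beta_i\delta_i(w)$, the objective is

$$
g(a)=\mathbb E\Big[\sum_{i=2}^n h_i(w_i(a))+l(a)\Big]. \tag{2}
$$

A *schedule* is a vector $a\in\mathbb R_+^n$ with $a_1=0$. It is *ordered* if $a_1\le\dots\le a_n$. Let $g^*$ and $g^\uparrow$ be the minimum costs of a schedule and of an ordered schedule. Both minima are attained, since $g$ is continuous and $c_n\ge\max_i a_i$. We also apply (1) to arbitrary real vectors, noting that $w_i$ and $c_i$ depend only on the first $i$ coordinates.

Define

$$
\Delta=\Big(d-\sum_i\mu_i\Big)^+,\qquad
R=\max_{i,\omega}\ \sup_{0\le w\le w'}\big[\delta_i(w')-\delta_i(w)-(w'-w)\big].
$$

Thus $R$ measures how much earlier a service can finish because it started later. We have $0\le R\le\max_{i,\omega}\xi_i(\omega)$, and $R=0$ when $\Gamma\le1$. Throughout, $\kappa\ge1$, $0<\epsilon\le1$, and

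$$
\|a\|=\sum_{i<n}|a_{i+1}-a_i|.
$$

### 3.2. Monotonicity and Continuity

LEMMA 1. *Adding a constant to all appointment times adds it to all completion times. If $a\le a'$ coordinatewise, then $c_i(a)\le c_i(a')+R$ for every $i$ and every scenario.*

For $R=0$ this is essentially the monotonicity result of Zhang et al. (2019, Theorem 3). The next lemma confines good schedules to a neighborhood of the mean-value schedule. Write $s_i=(a_i-c_{i-1})^+$ for the idle time before customer $i$.

LEMMA 2. *Let $\Gamma\le2$ and $\lambda=\lceil2+\sum_i(\alpha_i+2\beta_i)\rceil$. Any two schedules satisfy $|g(a)-g(a')|\le\lambda\|a-a'\|$. If all $\alpha_i\ge1/\kappa$, then every schedule satisfies*

$$
\sum_{i<n}\mathbb E|a_{i+1}-a_i-\xi_i|\le\mathbb E\sum_{i\ge2}(2w_i+s_i)\le4\kappa g(a)+\Delta. \tag{3}
$$

## 4. Shortest Path Model for Costly Speedup

The cost of customer $i$ can depend on every earlier appointment, so a direct dynamic program has exponentially many states. We replace the earlier appointments by a pessimistic record that has a short description.

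### 4.1. Compressed Histories

LEMMA 3. *Given integers $K\ge3$ and $M\ge n$, one can list sets $\mathcal F_i\subset\mathbb Q^i$, $1\le i\le n$, in time $M^{O(K)}$ with the following property. For every $b\in\mathbb Z^n$ with $b_1=0$ and $\|b\|\le M$, there are vectors $y^i\in\mathcal F_i$ and numbers $0=p_1\le\dots\le p_n\le2M/(K-1)$ such that*

$$
y_i^i=b_i+p_i,\qquad y_j^i\le b_j+p_i\quad(j\le i),\qquad y_j^i\le y_j^{i+1}\quad(j\le i<n). \tag{4}
$$

The vector $y^i$ is the history remembered at customer $i$, and $p_i$ is the slack inserted so far. Remembered appointments only move later, so the record is pessimistic. They never move by more than the slack can absorb. Each history takes only $O(K\log M)$ bits, which makes the number of states polynomial.

### 4.2. Response Rates up to One

A shortest path through the histories gives the following guarantee.

PROPOSITION 1. *Let $\Gamma\le1$. Given a schedule $a^0$, a radius $V>0$ and an integer $K\ge3$, one can compute in time $(nK)^{O(K)}\mathrm{poly}$ a schedule $\hat a$ such that*

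$$
g(\hat a)\le g(a)+5V/K
$$

*for every schedule $a$ with $\|a-a^0\|\le V$. The same holds with all three schedules required to be ordered.*

Choosing the center and the radius gives our main result.

THEOREM 1. *Let $\Gamma\le1$, and let the speedup costs $\beta_i\ge0$ be arbitrary.*

*(a) For arbitrary $\alpha_i\ge0$, an ordered schedule with*

$$
g(\hat a)\le(1+\epsilon)g^\uparrow+\epsilon d
$$

*can be computed deterministically in time $(n/\epsilon)^{O(1/\epsilon)}\mathrm{poly}$.*

*(b) If all $\alpha_i\ge1/\kappa$, a schedule with*

$$
g(\hat a)\le(1+\epsilon)g^*+\epsilon\Delta
$$

*can be computed deterministically in time $(n\kappa/\epsilon)^{O(\kappa/\epsilon)}\mathrm{poly}$.*

Theorem 1 needs no independence and no upper bound on service times or cost rates.

### 4.3. Response Rates up to Two

When $\Gamma>1$, shortening one wait can lengthen the next, so inserting slack is no longer automatically safe. One direction of stretching, determined by the cost rates, remains nearly safe. Define

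$$
\Lambda_j=\beta_j+\sum_{k\le j}\alpha_k .
$$

LEMMA 4. *Let $\Gamma\le2$, let all $\alpha_j,\beta_j\le\kappa$, and let $t>0$. Suppose that $\tilde a\le a$, with equality on a block $J$ of consecutive customers. Then, in every scenario,*

$$
\sum_{j\in J}h_j\big(w_j(\tilde a+t\Lambda)\big)\le\sum_{j\in J}h_j\big(w_j(a)\big)+\frac{(R+t\kappa)^2}{2t}+\frac{t\kappa^2|J|}{2}.
$$

On a long block, the error per customer can be made small. Lemma 4 therefore takes the place of monotonicity when the shortest path advances one block at a time.

THEOREM 2. *Let $\Gamma\le2$, $1/\kappa\le\alpha_i\le\kappa$ and $0\le\beta_i\le\kappa$. A schedule with*

$$
g(\hat a)\le(1+\epsilon)g^*+\epsilon\Delta+\epsilon nR
$$

*can be computed deterministically in time $(n\kappa/\epsilon)^{O(\kappa^2/\epsilon^2)}\mathrm{poly}$.*

The additive terms disappear in several natural cases. A *polynomial-time approximation scheme* (PTAS) achieves a factor $1+\epsilon$ in polynomial time for each fixed $\epsilon$.

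COROLLARY 1. *Fix $\kappa$ and let all $\alpha_i\ge1/\kappa$. There is a PTAS in each of the following cases:*

*(i) $\Gamma\le1$ and $d\le\sum_i\mu_i$.*

*(ii) $\Gamma\le1$, $d$ is arbitrary, and the objective also charges the idle time $\sum_i s_i$ at a rate $\iota\in[1/\kappa,\kappa]$.*

*(iii) $\Gamma\le2$, $d\le\sum_i\mu_i$, all $\alpha_i,\beta_i\le\kappa$, and $nR\le\kappa\sum_{i<n}\mathbb E|\xi_i-\mu_i|$.*

## 5. Limits on Optimization and Approximation

The results of this section already hold for capped linear responses.

### 5.1. Case of Positive Speedup Costs

THEOREM 3. *Consider capped linear responses with $\Gamma\le1$.*

*(a) For every fixed rational $\beta>0$, minimizing $g$ is strongly NP-hard when $\alpha_i=3$, $\beta_i=\beta$ and $d=\sum_i\mu_i$. Unless P = NP, this case has no approximation scheme with running time polynomial in both the input length and $1/\epsilon$.*

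*(b) When $\alpha_i=1$, and $d$ and a common speedup cost are part of the input, there is no PTAS unless P = NP. This also holds for ordered schedules.*

Part (a) shows that the exact conclusion of Zhang et al. does not extend to any positive speedup cost. Part (b) shows that neither additive term in Theorem 1 can be deleted.

### 5.2. Case of Response Rates above Two

THEOREM 4. *For every rational $\Gamma>2$ there are constants $U,\epsilon>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds a schedule with*

$$
g(\hat a)\le(1+\epsilon)g^*+\epsilon nR
$$

*on all instances with capped linear responses of rate at most $\Gamma$, $\alpha_i=\Gamma$, $\beta_i=0$, $d=0$ and $\xi_i\le U$.*

The constant two in Theorem 2 is therefore best possible, even when speedup is free. Above two, the server's overcorrection amplifies small differences in delay from one customer to the next.

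## 6. Conclusion

We return to the two questions of the introduction.

- Costly speedup makes exact optimization NP-hard, but it does not prevent global guarantees. For response rates up to one, waiting costs bounded away from zero, and sessions no longer than the expected nominal workload, there is a PTAS for arbitrary speedup costs and response shapes.
- For cost rates bounded as in Theorem 2, the guarantee of that theorem is attainable up to response rate two. It is unattainable at every larger rate unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

These are complexity results. The exponents are large, we report no experiments, and the linear program remains preferable where it applies. We have not determined whether the term $\epsilon nR$ is necessary for $1<\Gamma\le2$. Our hardness constructions use correlated service times, so the independent case may be easier.

## Appendix

### Proof of Lemma 1

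The first claim follows from (1). Put $\psi_i(y)=y^+-\delta_i(y^+)$, so that $c_i=a_i+\psi_i(c_{i-1}-a_i)+\xi_i$. The difference $\psi_i(y)-\psi_i(y')$ is at most $y-y'$ when $y\ge y'$, and at most $R$ when $y<y'$. Hence

$$
c_i(a)\le a_i'+\psi_i\big(c_{i-1}(a)-a_i'\big)+\xi_i\le c_i(a')+\max\{c_{i-1}(a)-c_{i-1}(a'),R\}.
$$

Since $c_1(a)\le c_1(a')$, induction completes the proof. □

### Proof of Lemma 2

Put $x_i=a_{i+1}-a_i$. For $\Gamma\le2$ the function $\psi_i$ is 1-Lipschitz, and $w_{i+1}=(\psi_i(w_i)+\xi_i-x_i)^+$. Thus the waiting times of two schedules differ by at most $\|a-a'\|$. Their values of $c_n=a_n+\psi_n(w_n)+\xi_n$ differ by at most $2\|a-a'\|$. This proves the Lipschitz bound.

Next, $x_i-\xi_i=\psi_i(w_i)-w_{i+1}+s_{i+1}$ and $|\psi_i(w_i)|\le w_i$. This gives the first inequality in (3). Every schedule satisfies

$$
c_n=\sum_i\xi_i-\sum_i\delta_i(w_i)+\sum_{i\ge2}s_i. \tag{5}
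$$

Therefore $\sum s_i\le l+d-\sum\xi_i+2\sum w_i$. Taking expectations gives the second inequality. □

### Proof of Lemma 3

Write $b_j=P_j-N_j$, where $P_j=\sum_{k<j}(b_{k+1}-b_k)^+$ and $N_j=\sum_{k<j}(b_k-b_{k+1})^+$.

*Step 1: Grouping customers.* Let $H=\lceil\log_2n\rceil$. Dyadic intervals are the sets obtained by repeatedly halving $\{1,\dots,2^H\}$. For a dyadic interval $I\subseteq[1,n]$, put

$$
u(I)=\sum_{k=\min I}^{\max I-1}|b_{k+1}-b_k|.
$$

Singletons have $u(I)=0$, and each of the other $H$ levels contributes at most $M$. Thus $\sum_Iu(I)\le HM$.

Set $q_1=0$. For $i\ge2$, let $q_i$ be the least integer $q\ge q_{i-1}$ for which at most $KH$ dyadic intervals $I\subseteq[1,i-1]$ satisfy $q<q_{\max I}+u(I)$. At stage $i$, call a dyadic interval $I\subseteq[1,i-1]$ *open* if it satisfies this inequality with $q=q_i$, and *closed* otherwise.

By minimality, every integer in $[0,q_n)$ belongs to more than $KH$ of the ranges $[q_{\max I},q_{\max I}+u(I))$. Hence $KHq_n\le HM$, and so $q_n\le M/K$.

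The *cells* at stage $i$ are the maximal closed intervals together with $\{i\}$. They partition $[1,i]$, because singletons are closed. A closed interval stays closed, so the cell containing a given customer can only grow with $i$.

The parent of a maximal closed interval is either open or contains both $i-1$ and $i$. There are at most $KH+H$ such parents. Thus there are at most $2(K+1)H+1$ cells.

*Step 2: Rounding values.* For an integer $T\ge0$, let $\mathcal G(T)$ consist of the integers $x\in[0,T]$ such that, for some $s\ge0$, $2^s$ divides $x$ and $T-x\le(2K+1)2^s$. This set contains $0$ and $T$ and has $O(K\log(T+2))$ elements. For an integer $x\in[0,T]$, let $\lceil x\rceil_T$ and $\lfloor x\rfloor_T$ denote upward and downward rounding to $\mathcal G(T)$.

If $T'\ge T$, then $\mathcal G(T')\cap[0,T]\subseteq\mathcal G(T)$. Thus $\lceil x\rceil_T$ is nondecreasing in $T$, and $\lfloor x\rfloor_T$ is nonincreasing in $T$.

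Both roundings have error at most $(T-x)/K$. Indeed, the error is zero if $T-x<K$. Otherwise choose $s$ with $K2^s\le T-x<K2^{s+1}$. The nearest multiples of $2^s$ on both sides of $x$ then belong to $\mathcal G(T)$.

*Step 3: Defining the histories.* At stage $i$, for $j$ in cell $I$, put

$$
F_j=\big\lceil P_{\max I}+q_{\max I}\big\rceil_{P_i+q_i},\qquad
G_j=\big\lfloor N_{\min I}\big\rfloor_{N_i},\qquad
y_j^i=\frac{K}{K-1}F_j-\frac{K}{K+1}G_j.
$$

By Steps 1 and 2, $F_j$ can only increase with $i$, and $G_j$ can only decrease. Hence $y_j^i\le y_j^{i+1}$.

We have $y_i^i=b_i+p_i$, where

$$
p_i=\frac{P_i+Kq_i}{K-1}+\frac{N_i}{K+1}.
$$

This sequence starts at zero, is nondecreasing, and is at most $2M/(K-1)$.

For $j<i$, the rounding bounds give

$$
\begin{aligned}
y_i^i-y_j^i&\ge(P_i+q_i-P_{\max I}-q_{\max I})-(N_i-N_{\min I})\\
&\ge b_i-b_j+q_i-q_{\max I}-u(I)\ \ge\ b_i-b_j.
\end{aligned}
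$$

The second inequality uses $(P_{\max I}-P_j)+(N_j-N_{\min I})\le u(I)$. The third holds because $I$ is closed. This proves (4).

*Step 4: Counting.* Adding at most $H$ intervals extends the cells to a dyadic partition of $[1,2^H]$. Such a partition is a full binary tree with $O(KH)$ leaves, so there are $2^{O(KH)}$ possibilities.

There are $O(M^2)$ choices of the integers $F_i,G_i\in[0,2M]$. Given these, the values of $F$ on the cells form a nondecreasing sequence of length $O(KH)$ in a set of size $O(K\log M)$, and so do those of $G$. There are $2^{O(K\log M)}$ such sequences. Enumerating all these choices defines $\mathcal F_i$ independently of $b$, in time $M^{O(K)}$. □

### Proof of Proposition 1

Put $\rho=V/(nK)$ and $M=n(K+1)$. Build a layered graph whose nodes in layer $i$ are the vectors

$$
z=(a_1^0,\dots,a_i^0)+\rho y,\qquad y\in\mathcal F_i,
$$

with $z_i\ge0$. In layer one keep only $z=(0)$. Join $z$ to a node $z'$ in the next layer if $z_j\le z_j'$ for all $j\le i$. For ordered schedules, also require $z_i\le z_{i+1}'$. Give $z$ the cost $\mathbb Eh_i(w_i(z))$, and add $\mathbb El(z)$ in layer $n$.

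A path $z^1,\dots,z^n$ defines the feasible schedule $\hat a_i=z_i^i$. We have $\hat a_j\le z_j^i$ for $j\le i$, with equality at $j=i$. Lemma 1 with $R=0$ gives $w_i(\hat a)\le w_i(z^i)$ and $c_n(\hat a)\le c_n(z^n)$. Since each $h_i$ is nondecreasing, $g(\hat a)$ is at most the cost of the path.

Now let $a$ be feasible with $\|a-a^0\|\le V$. Round each successive difference of $a-a^0$ up to a multiple of $\rho$. This produces $\bar a=a^0+\rho b$ with $b$ integral, $b_1=0$ and $\|b\|\le M$. Apply Lemma 3 to $b$, and put $r_i=\bar a_i-a_i+\rho p_i$. Then $r_1=0$, the sequence $r$ is nondecreasing, and

$$
r_n\le n\rho+\frac{2\rho M}{K-1}\le\frac{5V}{K}.
$$

By (4), the corresponding nodes form a path with $z_i^i=a_i+r_i$ and $z_j^i\le a_j+r_i$. Lemma 1 gives $w_i(z^i)\le w_i(a)$ and $c_n(z^n)\le c_n(a)+r_n$. This path costs at most $g(a)+5V/K$, so a shortest path yields the required schedule. □

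### Proof of Theorem 1

Let $a^*$ be optimal in the relevant feasible set.

For (a), take $a^0=0$, $C=1$ and $D=d$. Since $a^*$ is ordered, $\|a^*\|=a_n^*\le g(a^*)+d$.

For (b), take $a_i^0=\sum_{j<i}\mu_j$, $C=4\kappa$ and $D=\Delta$, and apply Jensen's inequality to (3).

In both cases,

$$
\|a^*-a^0\|\le B:=Cg(a^*)+D.
$$

By Lemma 2, the computable number $B_0=Cg(a^0)+D$ satisfies $B\le B_0\le(1+C\lambda)B$. If $B_0=0$, return $a^0$. Otherwise apply Proposition 1 with $K=\lceil10C/\epsilon\rceil$ to each radius $V=2^{-k}B_0$, for integers $0\le k\le\log_2(1+C\lambda)$. Return the best schedule found.

One of these polynomially many radii lies in $[B,2B]$. For that radius the error is at most $10B/K\le\epsilon g(a^*)+\epsilon D$. □

### Proof of Lemma 4

Fix a scenario and let $a'=\tilde a+t\Lambda$. Define

$$
A_j=\sum_{k\le j}\alpha_k,\qquad D_j=w_j(a')-w_j(a),\qquad E_j=c_j(a')-c_j(a)-tA_j.
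$$

For $k\le j$ we have $a_k'\le a_k+tA_j+t\kappa$. Lemma 1 therefore gives $E_j\le R+t\kappa$ for all $j$.

Let $j\in J$ with $j\ge2$, so that $a_j'-a_j=t\Lambda_j$. Write $\delta_j(w_j(a'))-\delta_j(w_j(a))=\gamma_jD_j$ with $\gamma_j\in[0,2]$. The cost of customer $j$ changes by $(\alpha_j+\beta_j\gamma_j)D_j$, and (1) gives

$$
E_j=t\beta_j+(1-\gamma_j)D_j.
$$

The quantity $c_{j-1}-a_j$ changes by $E_{j-1}-t(\alpha_j+\beta_j)$, and $D_j$ lies between zero and this change. Hence $X_j=D_j+t(\alpha_j+\beta_j)$ lies between $t(\alpha_j+\beta_j)$ and $E_{j-1}$. It follows that

$$
X_j^2\le E_{j-1}^2+t^2(\alpha_j+\beta_j)^2.
$$

Direct expansion gives

$$
X_j^2-E_j^2=\gamma_j(2-\gamma_j)D_j^2+2t(\alpha_j+\beta_j\gamma_j)D_j+t^2(\alpha_j+\beta_j)^2-t^2\beta_j^2.
$$

Since $\gamma_j(2-\gamma_j)\ge0$, we obtain

$$
2t(\alpha_j+\beta_j\gamma_j)D_j\le E_{j-1}^2-E_j^2+t^2\beta_j^2. \tag{6}
$$

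If no $j\in J$ has $D_j>0$, the lemma is immediate. Otherwise let $j_0$ be the first such index. Then $j_0\ge2$ and $0<E_{j_0-1}\le R+t\kappa$. Earlier customers in $J$ have no increase in cost. Summing (6) from $j_0$ to the end of $J$ proves the claim. □

### Proof of Theorem 2

If $R=0$, the responses are 1-Lipschitz and Theorem 1(b) applies. Let $R>0$. We prove the guarantee of Proposition 1 with an extra error $\epsilon nR$. The choice of center and radius in the proof of Theorem 1(b), which needs only $\Gamma\le2$, then gives the result.

Set

$$
\rho=\frac{V}{nK\lambda},\qquad M=n(K\lambda+1),\qquad t=\frac{\epsilon R}{6\kappa^2},\qquad L=\Big\lceil\frac{200\kappa^2}{\epsilon^2}\Big\rceil.
$$

Given a schedule $a$ with $\|a-a^0\|\le V$, round it up as before to $\bar a=a^0+\rho b$. Then $\|b\|\le M$, and $g(\bar a)\le g(a)+V/K$ by Lemma 2. If $n<L$, enumerate all such grid schedules. Assume from now on that $n\ge L$.

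*The graph.* Divide the customers into consecutive blocks of length $L$, the last possibly shorter. A node for block $J=\{i,\dots,k\}$ is a vector

$$
z=(a_1^0,\dots,a_k^0)+\rho y,
$$

where $(y_1,\dots,y_i)\in\mathcal F_i$ and $y_{j+1}-y_j\in\{-M,\dots,M\}$ for $i\le j<k$. Require $z_j\ge0$ on $J$, and $z_1=0$ in the first block. Join $z$ to a node $z'$ of the next block if $z_j\le z_j'$ for all $j\le k$.

The cost of $z$ is $\mathbb E\sum_{j\in J}h_j(w_j(z+t\Lambda))$, plus $\mathbb El(z)$ in the last block. The graph has size $M^{O(K+L)}$. Since $\lambda=O(\kappa n)$ and $K=O(\kappa/\epsilon)$, this is within the stated bound. Put

$$
\eta=\Big\lceil\frac nL\Big\rceil\frac{(R+t\kappa)^2}{2t}+\frac{t\kappa^2n}{2}.
$$

*From a path to a schedule.* Let $\tilde a$ agree on each block with the node chosen for that block, and output $\hat a=\tilde a+2t\Lambda$. For each chosen node $z$ we have $\tilde a\le z$ on the coordinates of $z$, with equality on its block.

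Apply Lemma 4 to $\tilde a+t\Lambda$ and $z+t\Lambda$ on each block. For overtime, apply Lemma 1 with $\Lambda_j\le n\kappa$. These bounds show that $g(\hat a)$ exceeds the path cost by at most $\eta+R+2tn\kappa$.

*From $\bar a$ to a path.* Apply Lemma 3 to $b$. For block $\{i,\dots,k\}$, choose

$$
y=(y^i,\ b_{i+1}+p_i,\ \dots,\ b_k+p_i).
$$

These nodes form a path by (4), since $b_j+p_i\le y_j^j\le y_j^{k+1}$ for $i\le j\le k<n$. Each node satisfies $z\le\bar a+\rho p_i$, with equality on its block. By Lemmas 1 and 4, the path costs at most $g(\bar a)+\eta+R+\rho p_n$. Also $\rho p_n\le4V/K$.

A shortest path therefore gives

$$
g(\hat a)\le g(a)+5V/K+2\eta+2R+2tn\kappa.
$$

Using $t\kappa\le R$ and $n\ge L$, the last three terms sum to at most

$$
\frac{8nR^2}{Lt}+3t\kappa^2n+\frac{2nR}{L}\le(0.24+0.5+0.01)\,\epsilon nR\le\epsilon nR.\qquad\square
$$

### Proof of Corollary 1

Case (i) is Theorem 1(b) with $\Delta=0$.

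In case (ii), identity (5) shows that the idle charge replaces $\beta_i$ by $\beta_i+\iota$ and $l$ by $l+\iota(c_n-\sum\xi_i)$. This terminal cost is nondecreasing and $(1+\iota)$-Lipschitz in $c_n$. The proof of Proposition 1 thus applies with error $5(1+\iota)V/K$.

By the first inequality in (3), an optimal schedule is within $2\kappa$ times its cost of the mean-value schedule. The objective has Lipschitz constant at most $\lambda+2\iota(n+1)$. Repeat the proof of Theorem 1 with this constant, $C=2\kappa$, $D=0$ and $K=\lceil10(1+\iota)C/\epsilon\rceil$.

In case (iii), use $\mathbb E|\xi_i-\mu_i|\le2\mathbb E|\xi_i-x|$, which holds for every constant $x$. Together with (3), it gives $nR\le8\kappa^2g^*$. Apply Theorem 2 with accuracy $\epsilon/(1+8\kappa^2)$. □

### Proof of Theorem 3

Write $a_j=10(j-1)+b_j$ with $b_1=0$, and regard $g$ as a function of $b$. Let $\mathcal N$ be the box $-1/2\le b_j\le3/2$, $j\ge2$.

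For $i<k$ and $s\in\{0,1,3\}$, define a scenario $\omega(i,k,s)$ by

$$
\xi_i+\dots+\xi_{j-1}=\begin{cases}10(j-i)+3,&i<j<k,\\10(k-i)+s,&j=k.\end{cases}
$$

Set $\xi_k=1$ and all remaining service times to zero. Only customer $k$ may speed up. All service times lie in $[0,13]$. On $\mathcal N$,

$$
w_j=3+b_i-b_j\quad(i<j<k),\qquad w_k=(s+b_i-b_k)^+, \tag{7}
$$

and all other waits vanish. For every schedule, $w_k\ge s+b_i-b_k$.

**Part (a).** We reduce from unweighted maximum cut, which is NP-hard (Garey et al. 1976). Let the graph have vertices $2,\dots,n-1$ and edge set $\mathcal E$. Use the following $m=2(n-1)+|\mathcal E|$ special scenarios, each with probability $p=1/(5nm)$:

- $\omega(1,k,0)$ and $\omega(1,k,1)$ for $2\le k\le n$, without speedup.
- $\omega(i,k,3)$ for each edge $\{i,k\}$ with $i<k$, with $\delta_k(w)=\gamma\min\{w,3\}$.

Here $1/\gamma$ is the least positive integer for which $\eta:=3\gamma(3n+\beta+1)\le p/8$. In particular, $\beta\gamma m\le1/2$. The responses are capped linear with $\theta_k=3\gamma$.

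The remaining scenarios have no speedup. Each has $\xi_j=13$ on a set $S\subseteq\{1,\dots,n-1\}$ without consecutive elements, and $\xi_j=0$ elsewhere. On $\mathcal N$ their only waits are $w_{j+1}=3+b_j-b_{j+1}$ for $j\in S$.

Let $\pi_j$ be the total probability of those remaining scenarios in which $j\in S$. Any values $\pi_j\in[0,1/3]$ can be realized with $O(n)$ scenarios. To do so, identify the remaining probability mass with $[0,1-pm)$. Include an odd $j$ on $[0,\pi_j)$ and an even $j$ on $[1/3,1/3+\pi_j)$.

For any such values, $\mu_j\le13(1/3+1/10)<6$ and $\mu_n\le1$. Thus $d=\sum\mu_j<a_n$ on $\mathcal N$, and there $l=a_n+w_n+\xi_n-d$. Put $r_k=3$ for $k<n$ and $r_n=4$. We use (7) and the identities

$$
(-x)^++(1-x)^+=\operatorname{dist}(x,[0,1])+1-x,\qquad
\min\{3+x,3\}=3+\tfrac12x-\tfrac12|x|.
$$

On $\mathcal N$ they give

$$
\begin{aligned}
g(b)=g(0)&+\sum_{j<n}(1-r_{j+1}\pi_j-p\nu_j)(b_{j+1}-b_j)\\
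&+p\sum_{k\ge2}r_k\operatorname{dist}(b_k,[0,1])-\frac{p\beta\gamma}{2}\sum_{\{i,k\}\in\mathcal E}|b_i-b_k|.
\end{aligned} \tag{8}
$$

The numbers $\nu_j$ collect the affine terms due to waiting and speedup in the special scenarios, and do not depend on $\pi$. Each such scenario contributes a nonnegative combination of differences $b_i-b_k$, $i<k$, with total weight at most $5n$. Hence $0\le\nu_j\le5nm$. Choose $\pi_j=(1-p\nu_j)/r_{j+1}\in[0,1/3]$, so that the first sum in (8) vanishes.

On the boundary of $\mathcal N$, (8) gives $g(b)\ge g(0)+p$. Let $G$ be the objective with all speedup removed. It is convex, because completion times are then maxima of affine functions. Also $|g-G|\le\eta$ everywhere, because each scenario has at most one speedup, of size at most $3\gamma$. Convexity along rays from zero now gives $g(b)\ge g(0)+p-4\eta>g(0)$ outside $\mathcal N$.

Inside $\mathcal N$, projecting each coordinate onto $[0,1]$ does not increase (8), since $\beta\gamma m/2\le3$. On the unit cube, (8) is concave and so is minimized at a vertex. Therefore

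$$
g^*=g(0)-\frac{p\beta\gamma}{2}\,\mathrm{maxcut}.
$$

All data have polynomially bounded numerators and denominators, and $g(0)$ is computable and polynomially bounded. Both claims follow.

**Part (b).** The vertex cover number $\tau$ of a graph is NP-hard to approximate within any factor below $7/6$ (Håstad 2001). Take a graph on $\{1,\dots,\nu\}$ with at least one edge, and set $n=2\nu+2$. Consider the inequalities

$$
b_{2v}-b_1\ge0,\qquad b_{2v+1}-b_{2v}\ge1,\qquad b_n-b_{2v+1}\ge0
$$

for each vertex $v$, and $b_{2v}-b_{2u+1}\ge0$ for each edge $\{u,v\}$ with $u<v$. Let $m$ be their number.

Represent each inequality $b_k-b_i\ge s$ by the scenario $\omega(i,k,s)$ with $\delta_k(w)=\min\{w,1/10\}$. Put $B=80nm$, and give each of these scenarios probability $p=1/(4Bm)$. One further scenario has zero service times and carries the remaining probability. Set $\beta_i=10B$ and $d=10(n-1)+1$.

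Given a minimum cover, set $b_n=1$. Set $(b_{2v},b_{2v+1})=(1,0)$ for vertices in the cover, and $(0,1)$ for the others. This ordered schedule violates exactly $\tau$ inequalities. By (7), its cost is at most $p(B\tau+8nm)\le1.1\,pB\tau$.

Conversely, consider any schedule. If $b_n>5/4$, overtime alone costs at least $1/4\ge pB\tau$. Otherwise call an inequality *broken* if it fails by at least $1/10$. Each broken inequality contributes $pB$ in speedup cost.

For an edge $\{u,v\}$ with $u<v$, the five inequalities along $1,2u,2u+1,2v,2v+1,n$ sum to $b_n\ge2$. Since $b_n\le5/4$, one of them is broken. Assign each broken inequality to its vertex, or to an endpoint of its edge. The assigned vertices form a cover, so the cost is at least $pB\tau$.

Thus both $g^*/(pB)$ and $g^\uparrow/(pB)$ lie in $[\tau,1.1\tau]$. A PTAS for either would approximate $\tau$ within a factor below $7/6$. □

### Proof of Theorem 4

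Put $\zeta=1/10$. For formulas with three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\zeta$ of the clauses (Håstad 2001). Call the latter *far from satisfiable*.

*Step 1: Construction.* Put $q=\Gamma-1>1$, $T=2\Gamma+4$, $U=3\Gamma+4$ and $\theta_j=1/2$. Write $a_j=T(j-1)+b_j$. Customers $2,\dots,m-1$ represent the literals, with the two literals of each variable adjacent. Customers $1$ and $m$ are dummies. The number $n$ will be a large constant multiple of $m$.

Choose a clause uniformly. Then choose uniformly one of five tests, each of which specifies offsets $o_1,\dots,o_m$:

- The *global test* has all offsets zero.
- The *clause test* has offset zero at the literals of the clause and offset one elsewhere.
- There is one *variable test* for each of the three literals. If its variable occupies positions $k,k+1$, then $o_k=-2$, all other offsets are zero, and $\gamma_{k+1}=1/2$.

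All other response rates among the first $m$ customers are zero.

Independently, draw $v_{m+1},\dots,v_{n+1}$ independently and uniformly from $\{1/D,2/D,\dots,1\}$, where $D=\lceil40n/\zeta\rceil$. Put $o_{m+1}=v_{m+1}$ and

$$
\xi_j=T+o_{j+1}-o_j\quad(j\le m),\qquad
\xi_j=T+v_{j+1}+qv_j,\quad\gamma_j=\Gamma\quad(j>m).
$$

All service times lie in $[0,U]$. We analyze this distribution first and sample from it in Step 5.

Since $d=0$, identity (5) shows that the cost in a scenario is

$$
\sum_j\xi_j+\sum_{j\ge2}\chi_j,\qquad\chi_j=s_j+\Gamma w_j-\delta_j(w_j)\ge0.
$$

For $j\le m$, put $C_j=c_j-Tj-o_{j+1}$. Then $C_1=b_1-o_1$ and

$$
w_j=(C_{j-1}+o_j-b_j)^+,\qquad C_j=\max\{C_{j-1},b_j-o_j\}-\delta_j(w_j).
$$

The value $Z=C_m$ depends only on the schedule and the test. In the global and clause tests, $Z=\max_{j\le m}(b_j-o_j)$. In a variable test,

$$
Z\ge C_{k+1}\ge b_{k+1}+\tfrac12w_{k+1}\ge1+\tfrac12(b_k+b_{k+1}). \tag{9}
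$$

For $j>m$, put $Y_j=c_{j-1}-a_j$, $e_j=Y_j-v_j$ and $\tau_j=\xi_j/(2\Gamma)\in[1,3]$. Then $e_{m+1}=Z-b_{m+1}$, and

$$
e_{j+1}=b_j-b_{j+1}+
\begin{cases}
qv_j,&Y_j<0,\\
-qe_j,&0\le Y_j\le\tau_j,\\
Y_j+qv_j-\xi_j/2,&Y_j>\tau_j.
\end{cases} \tag{10}
$$

Moreover $\chi_j=(-Y_j)^++\Gamma(Y_j-\tau_j)^+$. Checking the three cases gives

$$
|e_{j+1}+qe_j-b_j+b_{j+1}|\le q\chi_j,\qquad|e_j|\le3+\chi_j. \tag{11}
$$

*Step 2: Satisfiable formulas.* Take a satisfying assignment. Set $b_j=-2$ at false literals and $b_j=0$ everywhere else. The global and clause tests give $Z=0$. In a variable test, $(C_k,w_{k+1})$ is $(2,4)$ or $(0,0)$. The cap $T/2$ is inactive, so again $Z=0$.

By (10), $e_j=0$ and $\chi_j=0$ for all $j>m$. Each earlier $\chi_j$ is bounded by a constant depending only on $\Gamma$. Hence

$$
g^*\le\sum_j\mu_j+O(m). \tag{12}
$$

*Step 3: Dispersion for formulas far from satisfiable.* Fix any schedule, and put $r=\zeta(q-1)/(60q)<1/2$. Let $Q_j(x)$ be the largest probability that $e_j$ lies in a closed interval of length $x$. We claim that $Q_{m+1}(r)\le1-\zeta/5$.

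Suppose instead that an interval $I$ of length $r$ contains $Z$ with greater probability. The global test has probability $1/5$, so $I$ contains $b^{\max}=\max_{j\le m}b_j$. Also, for more than a fraction $1-\zeta$ of the clauses, all five tests give $Z\in I$.

For such a clause, the clause test supplies a literal with $b_j\ge b^{\max}-r$. Its negation has a value below $b^{\max}-r$, since otherwise (9) would give $Z\ge b^{\max}+1-r>b^{\max}+r$. Now declare true the literal with the larger value in each pair, breaking ties arbitrarily. This assignment satisfies all these clauses, a contradiction. The claim follows.

Next apply a union bound to the three expressions in (10). The first lies in a given interval of length $x$ with probability at most $x/q+1/D$. The third is $-v_{j+1}/2$ plus a variable independent of $v_{j+1}$, so the corresponding probability is at most $2x+1/D$. Therefore

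$$
Q_{j+1}(x)\le Q_j(x/q)+3x+2/D.
$$

Iterating gives, for all $j>m$,

$$
Q_j(r)\le Q_{m+1}(r)+\frac{3rq}{q-1}+\frac{2n}{D}\le1-\frac{\zeta}{10}. \tag{13}
$$

*Step 4: Dispersion has a cost.* Choose a constant integer $k$ with $4q^{-k}\le r/4$, and let $m<j\le n-k$. Suppose that $\chi_j+\dots+\chi_{j+k}\le r/4$. By (11), $|e_{j+k}|\le4$ and

$$
|e_{j+k}-(-q)^ke_j-A|\le q^kr/4,
$$

where $A$ depends only on $j$ and the schedule. Dividing by $q^k$ places $e_j$ in a deterministic interval of length $r$.

By (13), the sum $\chi_j+\dots+\chi_{j+k}$ therefore exceeds $r/4$ with probability at least $\zeta/10$. Summing over disjoint windows shows that formulas far from satisfiable have

$$
g^*\ge\sum_j\mu_j+\frac{\zeta r}{40}\Big\lfloor\frac{n-m}{k+1}\Big\rfloor. \tag{14}
$$

Choose $n/m$ to be a sufficiently large constant. There is then a constant $\sigma>0$ such that the bound in (12) is at most $\sum\mu_j+\sigma n$, while the bound in (14) is at least $\sum\mu_j+4\sigma n$.

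*Step 5: Sampling.* A schedule outside $[0,(U+4\sigma)n]^n$ costs more than $\sum\mu_j+4\sigma n$ in every scenario, because $l\ge\max_ja_j$. On this box, the cost in each scenario is $O(n^2)$ and, by (1), is $2^{O(n)}$-Lipschitz in the schedule. A net of $2^{O(n^2)}$ schedules thus approximates all scenario costs within $\sigma n/4$.

By Hoeffding's inequality and a union bound over the net, polynomially many independent scenarios approximate $g$ within $\sigma n$ throughout the box, with probability at least $2/3$. The sampled instance then has optimum at most $\sum\mu_j+2\sigma n$ if the formula is satisfiable. Its optimum is at least $\sum\mu_j+3\sigma n$ if the formula is far from satisfiable. Here the $\mu_j$ are the means of the original distribution, which are computable in polynomial time.

Finally, $\sum\mu_j\le Un$ and $R\le U$. The stated guarantee with $\epsilon<\sigma/(2U+2\sigma)$ would therefore distinguish the two cases in randomized polynomial time, giving $\mathrm{NP}\subseteq\mathrm{BPP}$. □
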